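# Sharp trust and spectral thresholds for arbitrary dynamics in an opinion model coupled with an environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion–environment model of Couthures, Bizyaeva, Varma, Franci and Morărescu without assuming synchronized opinions. The nonlinearities are smooth and odd, the social signal is a sigmoid of maximal slope $K$, and emissions depend on the mean opinion. Let $\beta>0$ be the trust in the environmental signal and $\lambda_2$ the second eigenvalue of the normalized adjacency matrix. If $(1-\beta)K\le1$, the neutral state is globally stable on every connected graph. If $(1-\beta)K>1$, every smooth flow on a closed manifold occurs on a locally attracting invariant manifold, up to an arbitrarily small perturbation and a rescaling of time. Only the graph is chosen, and it is undirected and unweighted. We also show that positive topological entropy occurs on some graph with $\lambda_2\le\Lambda$, where $0<\Lambda\le1$, if and only if $(1-\beta)K\Lambda>1$. Otherwise all these graphs synchronize.

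## I. INTRODUCTION

Feedback between collective behavior and the environment is a known source of oscillations [2], [3]. In the model of [1], identical agents on an undirected graph listen both to their neighbors and to one environmental variable, which their opinions drive in turn. The authors of [1] restrict the dynamics to the invariant plane of synchronized opinions and find pitchfork and Hopf bifurcations as the trust $\beta$ varies. This leaves two questions. When does the plane describe the network, and what can the network do otherwise?

Without the environment, the model is a symmetric Hopfield network, and its trajectories approach equilibria [5]. Disagreement is then governed by the second eigenvalue of the graph [6], and $K\lambda_2<1$ is a sharp condition for synchronization [7]. With the environment, chaotic oscillations have been reported for a discrete-time relative of the model with quantized actions [4]. For the smooth model, we know of no result on non-synchronized recurrent motion.

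In this paper, we answer both questions by realizing vector fields on invariant manifolds, a method due to Poláčik [8]. Two earlier uses of this method are close to ours. Fiedler and Poláčik [9] obtained complicated dynamics by adding a nonlocal term to a gradient parabolic equation. Vakulenko [10] and Vakulenko and Radulescu [11] realized arbitrary structurally stable dynamics in Hopfield-type networks by tuning signed, non-symmetric weights and individual thresholds. Here none of these can be tuned. The agents are identical, all edges are reciprocal, positive and of unit weight, and the only negative feedback is one scalar shared by everybody.

Our contributions hold under Assumption 1 below, for any fixed nonlinearities, time constants and recovery rate.

- If $(1-\beta)K\lambda_2\le1$, all trajectories synchronize. If $\beta>0$ and $\beta\ge\beta_c:=1-1/K$, they converge to the origin on every connected graph (Theorem 1).
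- For every $\beta\in(0,\beta_c)$, the choice of the graph alone approximately realizes any flow on a closed manifold, on a locally attracting invariant manifold. This is the main result (Theorem 2).
- Such realizations, possibly of saddle type, exist with $(1-\beta)K\lambda_2$ arbitrarily close to $1$. They can be taken attracting when the origin is linearly stable in the synchronized plane. The spectral bound that guarantees synchronization is therefore also the exact bound that excludes chaos (Corollary 1).
- If the environmental coupling is linear and the environment relaxes no faster than the opinions, regular graphs cannot sustain oscillations when $\beta$ exceeds the Hopf value of [1] (Theorem 3). In that regime, unequal degrees are necessary for the phenomenon.

Section II presents the model. Section III contains the synchronization result and the perturbation tools. Section IV constructs the graphs and proves the main result. Section V revisits the example of [1], and Section VI concludes.

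**Notation.** The vector of ones is $\mathbf 1$, and $\mathbf e_i$ is the $i$-th canonical basis vector. Scalar functions, powers and inequalities act componentwise on vectors. A matrix is Metzler if its off-diagonal entries are non-negative. A closed manifold is smooth, compact, connected and without boundary. Graphs are simple, undirected and unweighted.

## II. PROBLEM FORMULATION

Let $\mathcal G$ be a connected graph on $N\ge2$ vertices, with adjacency matrix $A$ and degree matrix $D=\mathrm{diag}(d_i)$. The matrix $P=D^{-1}A$ is self-adjoint for
$$\langle x,y\rangle=\sum_i\pi_ix_iy_i,\qquad \pi_i=d_i\Big/\sum_jd_j .$$
Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$.

The opinions are $x\in[-1,1]^N$, and $e\in\mathbb R$ is the deviation of the environment from its threshold. All agents affect the environment equally: the centered emission, written $u(x)-\gamma\bar e$ in [1], is a function $U(\bar x)$ of the mean opinion $\bar x=\mathbf 1^\top x/N$. With the time constant of the opinions as unit of time, the model of [1] is
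$$\dot x=-x+PS(x)+R(e)\mathbf 1,\qquad \tau\dot e=-\gamma e+U(\bar x). \tag{1}$$
Here $S=(1-\beta)s$, $R=\beta r$, $\beta\in[0,1]$ and $\tau,\gamma>0$.

**Assumption 1.** The functions $s:[-1,1]\to[-1,1]$, $r:\mathbb R\to[-1,1]$ and $U:[-1,1]\to\mathbb R$ are smooth and odd, with $s'>0$, $r'<0$ and $U'>0$. Moreover, $s''<0$ on $(0,1]$ and $s'''(0)<0$.

This assumption is in force throughout, and it allows $s(x)=\tanh(Kx)$. We set
$$K=s'(0),\qquad \kappa=(1-\beta)K,\qquad r_1=-R'(0),\qquad u_1=U'(0).$$

The state space is forward invariant, and $\limsup_{t\to\infty}|e(t)|\le e_{\max}:=U(1)/\gamma$. Hence (1) has a compact global attractor $\mathcal A$. The *entropy* of (1) is the topological entropy of its flow on $\mathcal A$.

On the synchronization manifold $\mathcal S=\{(p\mathbf 1,e)\}$, system (1) becomes the planar dynamics studied in [1]:
$$\dot p=-p+S(p)+R(e),\qquad \tau\dot e=-\gamma e+U(p). \tag{2}$$
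Its Jacobian at the origin is Hurwitz if and only if
$$\kappa<1+\gamma/\tau\qquad\text{and}\qquad \Delta:=r_1u_1-\gamma(\kappa-1)>0. \tag{3}$$

To describe arbitrary dynamics, fix an integer $k\ge1$, a closed manifold $M$, and a non-empty open set $\mathcal U$ in the space of $C^k$ vector fields on $M$. One should think of $\mathcal U$ as a small neighborhood of a prescribed field.

A compact invariant $C^k$ manifold $\Sigma\subset\mathbb R^n$ is called *$k$-normally hyperbolic* if there are a continuous invariant splitting $\mathbb R^n=T\Sigma\oplus E^s\oplus E^u$ along $\Sigma$ and constants $C$ and $\rho>k\rho_0\ge0$ such that the norm of the linearized flow is at most

- $C\exp(\rho_0|t|)$ on $T\Sigma$, for all $t$;
- $C\exp(-\rho|t|)$ on $E^s$ for $t\ge0$, and on $E^u$ for $t\le0$.

**Definition 1.** A vector field $F$ *realizes* $\mathcal U$ if it has a $k$-normally hyperbolic manifold $\Sigma$, and a smooth map $\Pi$ from a neighborhood of $\Sigma$ to $M$ restricts to a diffeomorphism $\Sigma\to M$ carrying $F|_\Sigma$ to $\nu Y$, with $Y\in\mathcal U$ and a constant $\nu>0$. We call $\nu$ the *speed* and $\dim E^u$ the *index*.

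When the index is $0$, the manifold $\Sigma$ is locally exponentially attracting. Realization is unaffected by affine changes of coordinates and by positive constant rescalings of time.

## III. PRELIMINARY RESULTS

### A. Attractiveness of the synchronization manifold

We first extend the threshold of [7] to the coupled system. Since trajectories need no longer converge to equilibria, we use a circle-criterion argument.

**Theorem 1.** *Let $\mathcal G$ be connected.*

1. *If $\kappa\lambda_2\le1$, then $\mathcal A\subset\mathcal S$. In particular, $x_i(t)-x_j(t)\to0$ for all $i,j$ along every trajectory.*
2. *If $\beta>0$ and $\kappa\le1$, the origin is globally asymptotically stable.*

*Proof.* Let $\hat x_j$ and $\hat S_j$ be the coordinates of $x$ and $S(x)$ in an orthonormal eigenbasis of $P$ whose first vector is $\mathbf 1$. For $j\ge2$, one has $\dot{\hat x}_j=-\hat x_j+\lambda_j\hat S_j$. This proves 1) if $\kappa=0$, so let $\kappa>0$. Writing $S_i=S(x_i)$, define
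$$\Gamma=\sum_{j\ge2}\hat S_j(\kappa\hat x_j-\hat S_j)=\frac12\sum_{i,l}\pi_i\pi_l(S_i-S_l)\big(\kappa(x_i-x_l)-(S_i-S_l)\big).$$
Since $0<S'<\kappa$ away from $0$, we have $\Gamma>0$ outside $\mathcal S$.

Let $V=\sum_{j\ge2}h_j\hat x_j^2$, with $h_j=\kappa^2$ if $\lambda_j\ge0$ and $h_j=\kappa/|\lambda_j|$ otherwise. In both cases $(h_j\lambda_j+\kappa)^2\le4h_j$, so
$$\dot V+2\Gamma=-2\sum_{j\ge2}\big(h_j\hat x_j^2-(h_j\lambda_j+\kappa)\hat x_j\hat S_j+\hat S_j^2\big)\le0 .$$
At a point where $V$ is maximal on the invariant set $\mathcal A$, we have $\dot V=0$. That point lies in $\mathcal S$, so $V=0$ on $\mathcal A$.

If $\kappa\le1$, then 1) applies to every connected graph. The function $L=\int_0^pU-\tau\int_0^eR$ is positive definite. Along (2),
$$\dot L=U(p)(S(p)-p)+\gamma eR(e),$$
which is negative outside the origin. The same maximum argument gives $\mathcal A=\{0\}$. ∎

### B. Persistence of realizations

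We use two classical results.

- A compact $k$-normally hyperbolic manifold persists under $C^k$-small perturbations of the field, as a $C^k$-close, $k$-normally hyperbolic manifold with the same index [12, Theorem 4.1].
- Consider a smooth system
$$\dot y=\eta^2f(y,\xi,\eta),\qquad\dot\xi=g(y,\xi,\eta). \tag{4}$$
Suppose that $g(y,\xi_0(y),0)=0$ for a smooth map $\xi_0$, and that $D_\xi g$ is hyperbolic at these points, with $j$ unstable eigenvalues. Over any closed ball and for small $\eta$, there is a locally invariant slow manifold $\xi=\xi_\eta(y)$, of class $C^{k+1}$ in $(y,\eta)$. It has invariant stable and unstable normal bundles, the latter of dimension $j$, whose exponential rates stay away from zero as $\eta\to0$ [13, Theorem 9.1].

**Lemma 1.**

1. *If a smooth field $F$ realizes $\mathcal U$ on $\Sigma$, so does every field sufficiently $C^k$-close to $F$ near $\Sigma$, on a nearby manifold and with the same speed and index.*
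2. *In the setting of (4), suppose that $\dot y=f(y,\xi_0(y),0)$ realizes $\mathcal U$ on $\Sigma$ with speed $\nu$ and index $0$. For small $\eta>0$, system (4) realizes $\mathcal U$ with speed $\eta^2\nu$ and index $j$, on a manifold that stays bounded as $\eta\to0$.*

*Proof.* Let $\Sigma'$ be the continuation of $\Sigma$ for the perturbed field $F'$. Then $\Pi|_{\Sigma'}$ is a diffeomorphism onto $M$. The field $\nu^{-1}(D\Pi\,F')\circ(\Pi|_{\Sigma'})^{-1}$ is $C^k$-close to $Y$, so it belongs to $\mathcal U$.

For 2), take a ball containing $\Sigma$ in its interior. By 1), the field $f(y,\xi_\eta(y),\eta)$ realizes $\mathcal U$ with index $0$ for small $\eta$. Lift its manifold to the slow manifold. All rates inside the slow manifold are $O(\eta^2)$. The fast bundles therefore dominate them and can be added to $E^s$ and $E^u$. The required map is $(y,\xi)\mapsto\Pi(y)$. ∎

## IV. ANALYSIS OF NON-SYNCHRONIZED AGENTS DYNAMICS

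We realize $\mathcal U$ successively by a scalar equation of high order, by a network of cubic units with one common feedback, by a system of weighted communities, and finally by a graph.

### A. Scalar equations

The environment carries a single number, so we first encode the target flow in one scalar signal. Let $J$ be the $n\times n$ matrix with $J\mathbf e_1=0$ and $J\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$.

**Lemma 2.** *There are $n$ and a smooth function $f:\mathbb R^n\to\mathbb R$ such that*
$$\dot z=Jz+f(z)\mathbf e_n \tag{5}$$
*realizes $\mathcal U$ with index $0$.*

*Proof.* Let $n=2\dim M+1$. Takens' theorem [14, Theorem 3] states that, for a generic sufficiently smooth pair of a vector field $Y$ and a function $h$ on $M$, the map $\Psi=(h,Yh,\dots,Y^{n-1}h)$ is an embedding. Since embeddings form an open set, we may take $Y\in\mathcal U$ and $h$ of class $C^\infty$.

Choose a smooth $f_0$ with $f_0\circ\Psi=Y^nh$. The field $F_0(z)=Jz+f_0(z)\mathbf e_n$ is tangent to $\Sigma=\Psi(M)$, where it equals the image of $Y$. Let $\rho_0$ bound its tangential rates. We now make $\Sigma$ attracting by a weighted-Gramian feedback, as in linear control theory [15].

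The adjoint equation $\dot\psi=-DF_0(z(t))^\top\psi$ along $\Sigma$ preserves the normal bundle $\mathcal N=(T\Sigma)^\perp$. Fix $\rho>\max(k\rho_0,\sup_\Sigma\|DF_0\|)$. For the adjoint solution starting from $\psi\in\mathcal N_z$, put
$$Q_z(\psi)=\int_0^\infty\exp(-4\rho t)\,\psi_n(t)^2\,dt .$$
This quadratic form is continuous in $z$. If $\psi_n\equiv0$, the adjoint equation becomes $\dot\psi=-J^\top\psi$, which forces $\psi_{n-1}\equiv\dots\equiv\psi_1\equiv0$. Hence $Q$ is positive definite, uniformly on $\Sigma$. Along adjoint solutions, $\dot Q=4\rho Q-\psi_n^2$.

Let $g$ be a smooth section of $\mathcal N$. Using a tubular neighborhood, choose a smooth $f$ with $f=f_0$ and $\nabla f=\nabla f_0-g$ on $\Sigma$. The flow on $\Sigma$ is unchanged, while the adjoint equation gains the term $\psi_ng$. Denoting the polar form of $Q$ by $Q(\cdot,\cdot)$, we obtain
$$\dot Q=4\rho Q-\psi_n^2+2\psi_nQ(g,\psi).$$
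There is a unique continuous section $g_0$ with $2Q(g_0,\psi)=\psi_n$ for all $\psi\in\mathcal N$. Taking $g$ uniformly close to $g_0$ gives $\dot Q\ge2\rho Q$.

By duality, the linearized flow of (5) on $\mathbb R^n/T\Sigma$ has norm at most $C\exp(-\rho t)$ for $t\ge0$. The linearized flow is block triangular in $T\Sigma\oplus\mathcal N$. Since $\rho>\rho_0$, the variation-of-constants integral converges and defines a continuous invariant complement $E^s$ with the same decay rate. Finally, $\rho>k\rho_0$, and we take for $\Pi$ the tubular projection followed by $\Psi^{-1}$. ∎

Next, we approximate $f$ with the sign restrictions that the model imposes. The duality argument follows [16]. Let $\varphi$ be the inverse of $\xi\mapsto\xi+\xi^3$.

**Lemma 3.** *On a closed ball of $\mathbb R^n$, every smooth function is a $C^k$ limit of finite sums*
$$a_0+w_0^\top z-\sum_{j=1}^ma_j\,\varphi(w_j^\top z+\theta_j),\qquad a_j>0,\quad\mathbf e_n^\top w_j>0\quad(1\le j\le m). \tag{6}$$

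*Proof.* Let $I$ be a compact interval. We claim that the convex cone generated by the affine functions and the functions $-\varphi(\cdot+\theta)$ is dense in $C^k(I)$.

Otherwise, by the Hahn–Banach theorem, some non-zero continuous functional annihilates the affine functions and is non-negative on every $\varphi(\cdot+\theta)$. As a compactly supported distribution annihilating $1$ and $t$, this functional equals $\mu''$ for a compactly supported distribution $\mu$.

All derivatives of $\varphi$ of order at least two are integrable, and $\int\varphi''=0$. Thus $\theta\mapsto\mu(\varphi''(\cdot+\theta))$ is continuous, integrable, non-negative and of integral zero. It vanishes identically. Its Fourier transform is $\hat\mu(-\cdot)\,\widehat{\varphi''}$, where $\hat\mu$ is entire and $\widehat{\varphi''}$ is non-zero on an open set. Hence $\mu=0$, a contradiction.

It follows that the closure of the cone (6) contains $\pm(w^\top z)^l$ for all $l\ge0$ and all $w$ with $\mathbf e_n^\top w>0$. As $w$ ranges over an open set, these powers span the polynomials, which are $C^k$-dense. ∎

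### B. Cubic networks

A *cubic network* is a system
$$\dot y=Hy-y^3+b-(c^\top y)\mathbf 1, \tag{7}$$
where $H$ is lower triangular and Metzler, $c>0$, and $b$ is arbitrary. It will describe communities close to a pitchfork bifurcation, with the last term representing the environment.

**Proposition 1.** *Some cubic network realizes $\mathcal U$ with index $0$.*

*Proof.* By Lemmas 1–3, system (5) realizes $\mathcal U$ with index $0$ for some $f$ of the form (6).

*Step 1: a nilpotent matrix with the required signs.* Let $B=I+nJ^\top$, which is lower triangular and Metzler. Define $\ell\in\mathbb R^n$ by
$$\sum_{i\ge l}\ell_i=\binom{n-1}{l-1}n^{1-l},\qquad l=1,\dots,n .$$
The right-hand sides are positive and strictly decreasing, and the first equals $1$. So $\ell>0$ and $\ell^\top\mathbf 1=1$. Since $(J^\top)^{l-1}\mathbf 1$ is the indicator vector of $\{i\ge l\}$,
$$\ell^\top(XI-B)^{-1}\mathbf 1=\sum_{l=1}^n\binom{n-1}{l-1}\frac1{(X-1)^l}=\frac{X^{n-1}}{(X-1)^n}.$$
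Put $c_0=B^\top\ell>0$ and $B_0=B-\mathbf 1c_0^\top$. Then
$$\det(XI-B_0)=(X-1)^n\big(1+\ell^\top B(XI-B)^{-1}\mathbf 1\big)=(X-1)^nX\,\ell^\top(XI-B)^{-1}\mathbf 1=X^n .$$

The vector $\mathbf 1$ is cyclic for $B$, hence for $B_0$. Define an invertible matrix $T$ by $TB_0^j\mathbf 1=\mathbf e_{n-j}$ for $0\le j<n$. Then $TB_0=JT$. The last row of $T$ is $\ell^\top$, because $\ell^\top\mathbf 1=1$ and $\ell^\top B_0=0$.

*Step 2: positive coefficients.* For $\delta>0$, let $T_\delta=\mathrm{diag}(\delta^{n-1},\dots,\delta,1)\,T$. Then $T_\delta B_0=\delta JT_\delta$ and $T_\delta\mathbf 1=\mathbf e_n$. In the coordinates $z=T_\delta\zeta$, the field (5) multiplied by $\delta$ becomes
$$\dot\zeta=B\zeta+\big(\delta a_0-c_\delta^\top\zeta-\delta a^\top\varphi(G\zeta+\theta)\big)\mathbf 1. \tag{8}$$
Here $a=(a_1,\dots,a_m)$, $\theta=(\theta_1,\dots,\theta_m)$, $c_\delta=c_0-\delta T_\delta^\top w_0$, and the rows of $G$ are $w_j^\top T_\delta$.

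As $\delta\to0$, one has $c_\delta\to c_0>0$ and $T_\delta^\top w_j\to(\mathbf e_n^\top w_j)\ell>0$. Fix $\delta$ such that $c_\delta>0$ and $G>0$.

*Step 3: fast units.* As in [11], fast units compute the nonlinear terms. Take (7) with
$$H=\begin{bmatrix}B&0\\ \eta^{-4}G&-\eta^{-2}I\end{bmatrix},\qquad b=\begin{bmatrix}\eta\delta a_0\mathbf 1\\ \eta^{-3}\theta\end{bmatrix},\qquad c=\begin{bmatrix}c_\delta\\ \eta^2\delta a\end{bmatrix}.$$
With $y=(\eta\zeta,\xi/\eta)$ and $v=c_\delta^\top\zeta+\delta a^\top\xi$, this network reads
$$\dot\zeta=B\zeta+(\delta a_0-v)\mathbf 1-\eta^2\zeta^3,\qquad \eta^2\dot\xi=G\zeta+\theta-\xi-\xi^3-\eta^4v\mathbf 1 .$$
After rescaling time, it has the form (4) with $\xi_0=\varphi(G\zeta+\theta)$. The fast eigenvalues are $-1-3\xi_j^2<0$, and the reduced system is (8). Lemma 1 concludes the proof. ∎

### C. Systems of communities

In this subsection, $0<\beta<\beta_c$, so that $\kappa>1$ and $r_1>0$. With $\alpha=(-6K/s'''(0))^{1/2}$, we have
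$$S(x)/\kappa=x-x^3/\alpha^2+O(x^5). \tag{9}$$

Given a row-stochastic matrix $W$ and a probability vector $\mu>0$, the *community system* $(W,\mu)$ is
$$\dot x=-x+WS(x)+R(e)\mathbf 1,\qquad\tau\dot e=-\gamma e+U(\mu^\top x+v), \tag{10}$$
with $v=0$. The auxiliary parameter $v$ represents an additional emission. The system is *feedforward* if $W$ is lower triangular.

A new community that gives weight $1/\kappa$ to itself is marginally stable at the neutral opinion. If it spreads its remaining weight over the existing communities according to a probability vector $q$, it receives the input
$$h(x,e)=(1-1/\kappa)\,q^\top S(x)+R(e).$$
We need a background state at which this input vanishes and decreases with $v$.

**Definition 2.** An *anchor* consists of a feedforward community system, a probability vector $q>0$, and a hyperbolic equilibrium $(x^*,e^*)$ such that $\|x^*\|_\infty<1$, $x^*\notin\mathbb R\mathbf 1$, and
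$$h(x^*,e^*)=0,\qquad \chi:=-\frac{d}{dv}\,h\big(x^*(v),e^*(v)\big)\Big|_{v=0}>0 .$$
Here $(x^*(v),e^*(v))$ is the continuation of the equilibrium in (10). The *index* of the anchor is its number of unstable eigenvalues.

**Proposition 2.** *Given an anchor of index $j$, for every small $\eta>0$ one can append communities to it, changing its population shares by $O(\eta^2)$, so that the resulting feedforward system realizes $\mathcal U$ with index $j$ and speed $O(\eta^2)$. The new diagonal weights are $1/\kappa+O(\eta^2)$. The manifold lies within $O(\eta)$ of the state in which the anchor is at $(x^*,e^*)$ and the new opinions vanish.*

*Proof.* Take $(H,b,c)$ from Proposition 1, and append one community for each of its units. The vectors $\mathbf 1$ and $x^*$ are linearly independent, and so are $\mathbf 1$ and $S(x^*)$. We can therefore choose a vector $\tilde\mu$, and vectors $\tilde q_i$ affine in $\eta$, with
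$$\mathbf 1^\top\tilde\mu=-\frac{\mathbf 1^\top c}{\chi},\qquad\tilde\mu^\top x^*=0,\qquad\mathbf 1^\top\tilde q_i=-\frac{(H\mathbf 1)_i}{\kappa},\qquad\tilde q_i^\top S(x^*)=\eta\alpha b_i .$$

Define the enlarged system as follows.

- The anchor communities keep their weights and have population shares $\mu+\eta^2\tilde\mu$.
- The new communities have shares $\eta^2c/\chi$, and the matrix of weights among them is $(I+\eta^2H)/\kappa$.
- The $i$-th new community gives the weights $(1-1/\kappa)q+\eta^2\tilde q_i$ to the anchor.

For small $\eta$, the full weight matrix is lower triangular and stochastic, and the shares form a positive probability vector.

Write the new opinions as $\alpha\eta y$ and the anchor state as $(x,e)=(x^*,e^*)+\eta^3\xi$. The mean opinion is $\mu^\top x+\eta^3\alpha c^\top y/\chi+O(\eta^5)$. Let $J_*$ and $g_*$ be the derivatives of the field (10) at the anchor equilibrium with respect to the state and to $v$. By (9) and $h(x^*,e^*)=0$,
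$$\begin{aligned}
\dot y&=\eta^2\Big(Hy-y^3+b+\alpha^{-1}\big(Dh(x^*,e^*)\,\xi\big)\mathbf 1+O(\eta)\Big),\\
\dot\xi&=J_*\xi+(\alpha c^\top y/\chi)\,g_*+O(\eta).
\end{aligned}$$
By Taylor's formula, the remainders are smooth in $(y,\xi,\eta)$.

This is (4) with $\xi_0(y)=-(\alpha c^\top y/\chi)J_*^{-1}g_*$. Since $-J_*^{-1}g_*$ is the derivative of the equilibrium with respect to $v$, the definition of $\chi$ gives $Dh(x^*,e^*)\,\xi_0(y)=-\alpha c^\top y$. The reduced system is therefore (7), and Lemma 1 applies. ∎

**Lemma 4.** *Let $0<\beta<\beta_c$ and $\varepsilon>0$.*

1. *There is an anchor of index $0$.*
2. *There is an anchor with $\|(x^*,e^*)\|_\infty<\varepsilon$ and $W_{ii}<1/\kappa+\varepsilon$ for all $i\ge2$.*
3. *If (3) holds, the anchor in 2) can be chosen of index $0$.*

*Proof.* Let $\omega\in(1/\kappa,1]$. By strict concavity, $\omega S$ has a unique fixed point $y_\omega\in(0,1)$, and $\sigma:=1-\omega S'(y_\omega)>0$. Moreover, $y_\omega\to0$ as $\omega\downarrow1/\kappa$. Below, a subscript $v$ denotes a derivative of the equilibrium with respect to $v$.

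*1) Two opposed camps.* Take $\omega=1$, $W=I_2$ and $\mu=q=(\frac12,\frac12)$. At the equilibrium $x^*=(y_\omega,-y_\omega)$, $e^*=0$, one has $h=0$. The difference of the two opinions has eigenvalue $-\sigma$. Their mean $p$ and the environment have the Hurwitz Jacobian
$$\begin{bmatrix}-\sigma&-r_1\\u_1/\tau&-\gamma/\tau\end{bmatrix}.$$
Differentiating the equilibrium equations gives $e_v=u_1/(\gamma+r_1u_1/\sigma)>0$ and $p_v=-r_1e_v/\sigma<0$. Hence
$$-\chi=(1-1/\kappa)S'(y_\omega)p_v-r_1e_v<0 .$$

*2) A root and two camps.* Take $\omega<1$ close to $1/\kappa$. The first community, the root, has opinion $p$ and listens only to itself. Each of two camps gives weight $\omega$ to itself and $1-\omega$ to the root. Let $\mu=(1-m,\frac m2,\frac m2)$ and $q=(\frac13,\frac13,\frac13)$. At the equilibrium $x^*=(0,y_\omega,-y_\omega)$, $e^*=0$, one has $h=0$.

The difference of the camps has eigenvalue $-\sigma$. Let $d$ be their mean minus $p$, and put $\vartheta=\sigma+\omega\kappa-1>\sigma$. The remaining linearized equations are
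$$\dot p=(\kappa-1)p-r_1e,\qquad\dot d=-\sigma d-\vartheta p,\qquad\tau\dot e=-\gamma e+u_1(p+md+v).$$
Their characteristic polynomial is proportional to
$$(\tau X+\gamma)(X-\kappa+1)(X+\sigma)+r_1u_1(X+\sigma-m\vartheta).$$
For $m\in(\sigma/\vartheta,1)$, the constant term is negative. Only this term depends on $m$, so the cubic has a non-zero imaginary root for at most one value of $m$. Any other $m$ in this interval gives a hyperbolic equilibrium.

The equilibrium equations yield $r_1e_v=(\kappa-1)p_v$ and
$$p_v=\frac{u_1}{\gamma(\kappa-1)/r_1+u_1(m\vartheta/\sigma-1)}>0,\qquad p_v+d_v=(1-\vartheta/\sigma)p_v<0 .$$
Therefore
$$-\chi=\tfrac23\big[(1-1/\kappa)S'(y_\omega)(p_v+d_v)-(\kappa-1)p_v\big]<0 .$$

*3) A root and one small camp.* Keep the root and only the negative camp, with opinion $y$, and let $\mu=(1-m,m)$. For $m=v=0$, the point $(p,y,e)=(0,-y_\omega,0)$ is an equilibrium. Its eigenvalues are $-\sigma$ and those of (2) at the origin. By (3), it continues smoothly to an equilibrium with Hurwitz Jacobian for small $(m,v)$.

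At $m=v=0$, one finds $p_v=-r_1u_1/\Delta<0$. The two parameters enter only through $v+m(y-p)$, so $\partial p/\partial m=-y_\omega p_v>0$ there. For small $m>0$ and $v=0$, the root opinion $p_0$ is thus small and positive, and still $p_v<0$.

All these equilibria satisfy
$$R(e)=p-S(p),\qquad y-\omega S(y)=p-\omega S(p).$$
Since $\sigma>0$, the second equation gives $y=y(p)$, a smooth function independent of $(m,v)$ with $y(0)=-y_\omega$. For $q=(1-w,w)$, the value of $h$ at equilibrium is
$$h=p-S(p)/\kappa-w\,\Theta(p),\qquad\Theta(p)=(1-1/\kappa)\big(S(p)-S(y(p))\big),$$
where $\Theta(0)>0$.

Fix $w=(p_0-S(p_0)/\kappa)/\Theta(p_0)$, so that $h=0$ at $p_0$. By (9), $w$ is positive and $O(p_0^3)$. For small $m$, we then have $q>0$ and
$$\frac{dh}{dp}(p_0)=\frac{3p_0^2}{\alpha^2}+O(p_0^3)>0 .$$
Since $p_v<0$, it follows that $\chi>0$. The bounds in 2) hold if we first take $\omega$ close to $1/\kappa$ and then $m$ small. ∎

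### D. Undirected graphs

Influence is one-sided in a feedforward system, whereas the edges of a graph are reciprocal. Normalization by the degree reconciles the two: the same edges can be most of one community's contacts and a negligible part of another's.

We use Friedman's theorem [17] in the following form. For every even $d\ge6$ and all large $n$, there is a simple $d$-regular graph on $n$ vertices whose adjacency eigenvalues, apart from the simple eigenvalue $d$, have modulus at most $2\sqrt d$.

**Proposition 3.** *Suppose that a feedforward system $(W,\mu)$ with at least two communities realizes $\mathcal U$ on $\Sigma$, with a tangential rate satisfying $k\rho_0<1/2$. Let $\varepsilon>0$. There are arbitrarily large connected graphs, of uniformly bounded degree and with*
$$\lambda_2<\max_{i\ge2}W_{ii}+\varepsilon,$$
*on which (1) realizes $\mathcal U$ with the same index. On the realizing manifold, opinions are constant on each community, and the community state is within $\varepsilon$ of $\Sigma$.*

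*Proof.* By Lemma 1, we may assume that the $\mu_i$, and the $W_{ij}$ with $j\le i$, are positive rationals. The inequality $k\rho_0<1/2$ survives small perturbations. Fix $\delta>0$ with $4\delta\kappa\le1$ and $3\delta<\varepsilon$.

For a small rational $t>0$, put
$$m_{ij}=m_{ji}=t^iW_{ij}\quad(j\le i),\qquad\tilde W_{ij}=m_{ij}\Big/\sum_lm_{il}.$$
As $t\to0$, one has $\tilde W\to W$, and hence $\tilde W_{ij}\tilde W_{ji}\to0$ for $i\ne j$. Fix $t$ so small that $(\tilde W,\mu)$ realizes $\mathcal U$ near $\Sigma$ and
$$\max_i|\tilde W_{ii}-W_{ii}|\le\delta,\qquad\sum_{i\ne j}(\tilde W_{ij}\tilde W_{ji})^{1/2}\le\delta .$$

*The graph.* Choose an integer $L$ such that all $d_{ij}=Lm_{ij}/\mu_i$ are even integers, with $d_{ii}\ge\max(6,4/\delta^2)$. Let $N$ be any sufficiently large integer for which all $N_i=\mu_iN$ are integers. On a set $\mathcal V_i$ of $N_i$ vertices, place a $d_{ii}$-regular graph given by Friedman's theorem.

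For $i<j$, one has $N_id_{ij}=N_jd_{ji}$. Number the vertices of each set from $0$. For $0\le l<N_id_{ij}$, join vertex $\lfloor l/d_{ij}\rfloor$ of $\mathcal V_i$ to vertex $l\bmod N_j$ of $\mathcal V_j$. For large $N$, the resulting graph is simple and connected. Every vertex of $\mathcal V_i$ has exactly $d_{ij}$ neighbors in $\mathcal V_j$, so the degrees do not depend on $N$.

Let $\mathcal C$ be the space of vectors that are constant on each $\mathcal V_i$. Then $\mathcal C\times\mathbb R$ is invariant under (1), and the restricted system is exactly $(\tilde W,\mu)$.

*The spectrum.* The matrix $P$ is similar to $D^{-1/2}AD^{-1/2}$. The $i$-th diagonal block of the latter has the eigenvalue $\tilde W_{ii}$ on constants, and its other eigenvalues have modulus at most $\delta$. The block $(i,j)$ has norm $(\tilde W_{ij}\tilde W_{ji})^{1/2}$, so the off-diagonal part has norm at most $\delta$. Weyl's inequality gives
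$$\lambda_2\le\max_{i\ge2}W_{ii}+3\delta .$$
The same estimates show that $P$ has norm at most $2\delta$ on $\mathcal C^\perp$, for the inner product $\langle\cdot,\cdot\rangle$.

*Stability within communities.* The space $\mathcal C^\perp$ consists of the vectors with zero sum on every $\mathcal V_i$. It is invariant under $P$ and, for $x\in\mathcal C$, under $\mathrm{diag}\,S'(x)$. Its vectors do not change $\bar x$. Hence $\mathcal C^\perp\times\{0\}$ is invariant under the linearized flow, which acts on it by
$$\dot\xi=-\xi+P\,\mathrm{diag}\big(S'(x(t))\big)\,\xi .$$
Solutions decay at rate at least $1-2\delta\kappa\ge1/2>k\rho_0$. We add this space to $E^s$ and compose $\Pi$ with averaging over each community. ∎

### E. Arbitrary dynamics and sharp thresholds

We can now prove the main result.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\tau,\gamma>0$ and $0<\beta<1-1/K$. Let $M$ be a closed manifold, $k\ge1$, $\mathcal U$ a non-empty open set of $C^k$ vector fields on $M$, and $\varepsilon>0$.*

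1. *There is a connected graph on which (1) realizes $\mathcal U$ on a locally exponentially attracting manifold.*
2. *There is a connected graph with $\lambda_2<1/\kappa+\varepsilon$ on which (1) realizes $\mathcal U$, on a manifold that lies in $\{\|(x,e)\|_\infty<\varepsilon\}$ and may be of saddle type.*
3. *If (3) holds, the graph in 2) can be chosen so that the manifold is locally exponentially attracting.*

*In each case the manifold is disjoint from $\mathcal S$, and there are arbitrarily large such graphs with uniformly bounded degrees.*

*Proof.* Shrinking $\mathcal U$, we may assume that it is bounded in $C^1$. The tangential rate of a realization can then be taken at most a fixed multiple of its speed.

Take the anchor from the corresponding part of Lemma 4, with $\varepsilon/2$ in place of $\varepsilon$, and apply Proposition 2. For small $\eta$, we have $k\rho_0<1/2$. Since $\|x^*\|_\infty<1$ and $x^*\notin\mathbb R\mathbf 1$, the manifold lies in the interior of the state space and contains no synchronized state. In cases 2) and 3), it lies within $\varepsilon/2$ of the origin, and all diagonal weights but the first are below $1/\kappa+\varepsilon/2$. Proposition 3, applied with a sufficiently small tolerance, gives the graphs. ∎

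Consequently, for every $\beta\in(0,\beta_c)$, suitable graphs carry hyperbolic strange attractors of arbitrarily large dimension, or arbitrarily many stable limit cycles. By Lemma 1, these persist on the same graph under small changes of $\beta$, of the nonlinearities and of the edge weights.

**Corollary 1.** *Suppose Assumption 1 holds, and let $\beta\in[0,1]$ and $\Lambda\in(0,1]$. System (1) has positive entropy on some connected graph with $\lambda_2\le\Lambda$ if and only if*
$$\beta>0\qquad\text{and}\qquad(1-\beta)K\Lambda>1 .$$

*Proof.* If both inequalities hold, then $0<\beta<\beta_c$ and $\Lambda>1/\kappa$. Apply part 2) of Theorem 2 with $\varepsilon=\Lambda-1/\kappa$ to an open set of Anosov vector fields. Their flows all have positive entropy.

For the converse, by Poincaré recurrence and the variational principle, it suffices to show that all recurrent points are stationary or periodic. If $\kappa\Lambda\le1$, this follows from Theorem 1 and the Poincaré–Bendixson theorem. If $\beta=0$, we use the Hopfield energy [5],
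$$\Phi(x)=\sum_i\pi_i\int_0^{x_i}tS'(t)\,dt-\tfrac12\langle S(x),PS(x)\rangle .$$
For any $\beta$, with $w=\mathrm{diag}(S'(x))\dot x$, one has
$$\dot\Phi=R(e)\langle\mathbf 1,w\rangle-\langle\dot x,w\rangle . \tag{11}$$
For $\beta=0$, this is negative unless $\dot x=0$. Thus $x$ is constant on a recurrent orbit, and then so is $e$. ∎

**Remark 1.** Theorem 2 concerns specially constructed graphs and makes no claim about typical ones. The realized motion is slow and of small amplitude, and attraction is local. When (3) fails, we do not determine how small $\lambda_2$ can be for an *attracting* realization.

### F. Regular graphs

The construction uses the fact that an agent's social weight is proportional to its degree, while its environmental weight is $1/N$. The next result gives a regime in which this mismatch is necessary.

**Theorem 3.** *Suppose Assumption 1 holds, $U$ is linear, and $r$ is linear on a neighborhood of $[-e_{\max},e_{\max}]$. Let $0<\beta<1$, $\gamma\le\tau$ and $\kappa<1+\gamma/\tau$. On every connected regular graph, every trajectory of (1) approaches the set of equilibria.*

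*Proof.* Put $\theta=\gamma/\tau\le1$, $c=r_1u_1/\tau$, $E=R(e)$ and $m=\langle\mathbf 1,x\rangle$. By regularity, $m=\bar x$. After a finite time, $e$ stays in the interval where $r$ is linear. With $w$ as in (11),
$$\dot E=-\theta E-cm,\qquad\ddot x=-\dot x+Pw+\dot E\mathbf 1,\qquad\ddot m=-\dot m+\langle\mathbf 1,w\rangle+\dot E .$$

Using the norm of $\langle\cdot,\cdot\rangle$, consider the Lur'e–Popov type function
$$L=\theta\Phi+\frac{1+\theta}2\|\dot x\|^2+\frac\theta2E^2-\theta E\dot m+\frac c2m^2 .$$
By (11), the terms of $\dot L$ involving $E$ or $m$ add up to $\dot m(\dot E+\theta E+cm)=0$. Hence
$$\dot L=-\theta\langle\dot x,w\rangle+(1+\theta)\big(\langle\dot x,Pw\rangle-\|\dot x\|^2\big).$$

Add to the right-hand side the non-negative quantity $\langle\dot x,w\rangle-\|w\|^2/\kappa$. The self-adjoint operator $(1+\theta)P+(1-\theta)I$ has its spectrum in $[-2,2]$, so
$$\dot L\le-(1+\theta)\|\dot x\|^2+2\|\dot x\|\|w\|-\|w\|^2/\kappa\le-(1+\theta-\kappa)\|\dot x\|^2 .$$
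By LaSalle's principle, $x$ is constant along every orbit in an $\omega$-limit set. On such an orbit, $e$ solves a stable linear equation and is bounded on $\mathbb R$, so it is constant too. ∎

## V. AN EXAMPLE

Consider the data simulated in [1], with centered emissions:
$$s(x)=\tanh(3x),\qquad r(e)=-\tanh(3e),\qquad U(p)=p,\qquad\tau=1,\qquad\gamma=0.2 .$$
Then $\kappa=3(1-\beta)$ and $\beta_c=2/3$. Condition (3) reads $\beta>3/5$, which is the Hopf value found in [1].

| Trust | Behavior of the network |
|---|---|
| $\beta=0$ | Trajectories approach equilibria on every graph. |
| $0<\beta\le3/5$ | Arbitrary dynamics is realized on attracting manifolds for suitable graphs. |
| $3/5<\beta<2/3$ | The same holds arbitrarily near the origin, with $\kappa\lambda_2$ arbitrarily close to $1$. |
| $2/3\le\beta\le1$ | The origin is globally asymptotically stable on every graph. |

For instance, at $\beta=0.65$ the planar system (2) has a stable origin and, by Bendixson's criterion, no cycle. Every connected graph with $\lambda_2\le20/21$ synchronizes. For every $\varepsilon>0$, however, some connected graph with $\lambda_2<20/21+\varepsilon$ has a hyperbolic strange attractor.

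## VI. CONCLUSIONS

For odd sigmoidal signals and emissions determined by the mean opinion, the planar reduction of [1] captures the long-run behavior whenever $(1-\beta)K\lambda_2\le1$. For $0<\beta<1-1/K$, this bound is sharp in a strong sense: any relaxation of it admits graphs that approximately realize any prescribed flow on a closed manifold. Over all graphs, the model passes at $\beta=1-1/K$ directly from arbitrary locally attracting dynamics to global convergence. Two questions remain open: how many agents a given attractor requires, and whether such attractors appear in random graphs with unequal degrees.

## REFERENCES

[1] A. Couthures, A. Bizyaeva, V. S. Varma, A. Franci, and I.-C. Morărescu, "Bifurcation analysis of an opinion dynamics model coupled with an environmental dynamics," arXiv:2504.03419, 2025.

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, "An oscillating tragedy of the commons in replicator dynamics with game-environment feedback," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

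[3] A. R. Tilman, J. B. Plotkin, and E. Akçay, "Evolutionary games with environmental feedbacks," *Nature Communications*, vol. 11, 2020.

[4] A. Couthures, T. Mongaillard, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "Analysis of a continuous opinion and discrete action dynamics model coupled with an external dynamics," arXiv:2403.09473, 2024.

[5] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, 1984.

[6] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[7] A. Couthures, G. Bainier, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "From consensus to robust clustering: Multi-agent systems with nonlinear interactions," arXiv:2511.21228, 2025.

[8] P. Poláčik, "Imbedding of any vector field in a scalar semilinear parabolic equation," *Proc. Amer. Math. Soc.*, vol. 115, pp. 1001–1008, 1992.

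[9] B. Fiedler and P. Poláčik, "Complicated dynamics of scalar reaction diffusion equations with a nonlocal term," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 115, 1990.

[10] S. A. Vakulenko, "Dissipative systems generating any structurally stable chaos," *Adv. Differential Equations*, vol. 5, pp. 1139–1178, 2000.

[11] S. Vakulenko and O. Radulescu, "Flexible and robust patterning by centralized gene networks," arXiv:1110.4724, 2011.

[12] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583. Springer, 1977.

[13] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[14] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence, Warwick 1980*, Lecture Notes in Math. 898. Springer, 1981, pp. 366–381.

[15] V. Komornik, "Rapid boundary stabilization of linear distributed systems," *SIAM J. Control Optim.*, vol. 35, 1997.

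[16] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, pp. 303–314, 1989.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.
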